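# Contrastive dimension estimation: why does it work?

Claude

*Autonomous unpublished manuscript*

## Abstract

The contrastive dimension counts the directions of variation that a foreground dataset has and a background dataset lacks. Hawke, Ma and Li (2024) estimate it from principal angles, and they prove consistency and a finite-sample error bound. Their proofs rely on the asymptotic theory of sample eigenvectors, the Davis–Kahan theorem, and a concentration theorem for sample covariance matrices. In this work, we prove both guarantees without citing any of these results. Two short calculations suffice: one compares two quadratic forms at a single pair of vectors, and the other averages a scalar inequality over a ball. The resulting bound has the explicit constant 64, needs only one eigengap per group, and has no factor depending on the intrinsic dimensions.

## 1 Introduction

Case-control studies often look for variation that occurs in one group and not in the other. Contrastive dimension reduction methods, such as contrastive PCA (Abid et al., 2018), extract this variation once the user has said how many directions to keep; see Hawke et al. (2025) for a review. To choose that number, Hawke et al. (2024) introduced the contrastive dimension estimator (CDE), which thresholds the principal angles between two sample eigenspaces. More recently, Yoon et al. (2026) used such angles to estimate a shared subspace when the dimension grows with the sample sizes.

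The theory of CDE consists of a consistency theorem and a finite-sample bound (Hawke et al., 2024, Theorems 1 and 2). The published proofs are brief because they refer two questions to the literature. How far can a leading eigenspace move when its matrix is perturbed? And how far is a sample covariance matrix from its mean? The usual answer to the first passes through a Sylvester equation. The usual answer to the second passes through sub-exponential norms, Bernstein's inequality, and a net of the sphere.

In this paper, we answer each question with a direct calculation and deduce both theorems at full strength. From linear algebra we assume only the spectral theorem, the singular value decomposition (SVD), and the max–min formula for singular values. From probability we assume only Markov's inequality, Fubini's theorem and, for consistency, the law of large numbers. The division into these two questions is standard, and both answers are known up to constants. Our contribution is the simpler proof.

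Section 2 fixes notation and reviews earlier arguments. Section 3 presents the two lemmas, and section 4 states the theorems. Section 5 compares the proof with the shortest alternatives we know, and section 6 concludes. Complete proofs are in appendix A.

## 2 Background

Let $x_1,\dots,x_{n_x}$ be i.i.d. copies of a foreground vector $x\in\mathbb R^p$, and let $y_1,\dots,y_{n_y}$ be i.i.d. copies of a background vector $y\in\mathbb R^p$. The two samples may depend on each other. Put

$$\Sigma_x=\mathbb E[xx^\top],\qquad \hat\Sigma_x=\frac1{n_x}\sum_{i=1}^{n_x}x_ix_i^\top,$$

and likewise for $y$. We write $\|\cdot\|$ for the Euclidean and spectral norms. Eigenvalues $\mu_j(\cdot)$ and singular values $\sigma_j(\cdot)$ are listed in decreasing order. The sub-Gaussian norm is $\|Z\|_{\psi_2}=\inf\{t>0:\mathbb E e^{Z^2/t^2}\le2\}$. Four lines of earlier work bear on our proof.

**Davis–Kahan Bounds.** The theorem of Davis and Kahan (1970) controls eigenspaces through a gap that involves both the original and the perturbed matrix. Yu et al. (2015) give a Frobenius-norm version with a population gap. They align the two bases by an SVD, as we will. Duchi et al. (2022, Theorem 2.1) derive a spectral-norm version from the Davis–Kahan theorem and Weyl's inequality.

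**Curvature Bounds.** Vu and Lei (2013, Lemma 4.2) instead measure how much trace is lost by leaving the leading eigenspace. Li (2026) discusses earlier forms of this inequality. The method controls a Frobenius norm, which costs a factor $\sqrt d$ for a $d$-dimensional eigenspace. For one eigenvector it is a familiar short argument (Rigollet and Hütter, 2023). Our first lemma rests on the observation that this one-vector argument works for every $d$ when applied to a pair of principal vectors.

**Nets.** The textbook proof of covariance concentration constructs a net of the sphere and compares the spectral norm with a maximum over the net. It then combines Bernstein's inequality with a union bound (Vershynin, 2018, Chapter 4).

**Averaging.** Zhivotovskiy (2024, Proposition 2), building on the PAC-Bayesian method of Catoni and coauthors, avoids nets by applying entropy duality to uniform measures on pairs of balls. This is the closest predecessor of our second lemma, and we take from it the idea of placing a small ball inside a large one. Bounding the maximum of a polynomial by an average is older; see Barvinok (2002). We use a bound that holds at every point of a single small ball, so no entropy is needed.

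We now recall the target and the estimator of Hawke et al. (2024). For $k\in\{x,y\}$, fix $1\le d_k<p$ and suppose that

$$\Delta_k:=\mu_{d_k}(\Sigma_k)-\mu_{d_k+1}(\Sigma_k)>0. \tag{1}$$

As in their analysis, the signal space $V_k$ is the span of the top $d_k$ eigenvectors of $\Sigma_k$. Define $\hat V_k$ in the same way from $\hat\Sigma_k$, breaking ties by any measurable rule. Let the columns of $U_k$ and $\hat U_k$ be orthonormal bases of these spaces. The cosines of the principal angles are

$$\lambda_j=\sigma_j(U_x^\top U_y),\qquad \hat\lambda_j=\sigma_j(\hat U_x^\top\hat U_y),\qquad 1\le j\le m:=\min(d_x,d_y).$$

They lie in $[0,1]$ and do not depend on the choice of bases.

**Definition 1.** The contrastive dimension and its estimator with tolerance $\epsilon>0$ are

$$d_{xy}=\dim\big(\mathrm{Proj}_{V_y^\perp}V_x\big),\qquad \hat d_{xy}=\#\{j:\hat\lambda_j<1-\epsilon\}+\max(d_x-d_y,0).$$

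**Remark 1.** Hawke et al. assume that the top $d_k+1$ eigenvalues of $\Sigma_k$ are distinct, with smallest gap $\delta_k$. This implies (1), with $\Delta_k\ge\delta_k$. They suggest that (1) alone should suffice, and our proof uses nothing more.

## 3 Methods

Both theorems depend on the error

$$\rho:=\max_{1\le j\le m}|\hat\lambda_j-\lambda_j|.$$

We first bound $\rho$ by the covariance errors, and then bound those errors.

### 3.1 One pair of vectors

Between two leading eigenspaces, take the pair of principal vectors that form the largest angle. Each matrix gives at least as large a value to its own vector as to the other one. Adding these two comparisons proves the following.

**Lemma 1.** Let $A,B$ be symmetric $p\times p$ matrices, let $1\le d<p$, and suppose that $\Delta:=\mu_d(A)-\mu_{d+1}(A)>0$. Let $V_A,V_B$ be spanned by top $d$ eigenvectors of $A,B$. These spaces have orthonormal basis matrices $U_A,U_B$ with

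$$\|U_A-U_B\|\le 2^{3/2}\,\|A-B\|/\Delta.$$

Consequently,

$$\rho\le2^{3/2}\sum_{k\in\{x,y\}}\frac{\|\hat\Sigma_k-\Sigma_k\|}{\Delta_k}. \tag{2}$$

### 3.2 One ball

The absolute value of a quadratic form is at least one eighth of its maximum on a fraction $4^{-p}$ of the unit ball. We can therefore control the maximum by integrating a bound for one fixed direction.

**Lemma 2.** Let $x_1,\dots,x_n$ be i.i.d. copies of $x\in\mathbb R^p$, and let $L>0$ satisfy $\mathbb E e^{\langle x,v\rangle^2/L}\le2$ whenever $\|v\|\le1$. Put $\Sigma=\mathbb E[xx^\top]$ and $\hat\Sigma=n^{-1}\sum_ix_ix_i^\top$. Then, for $0<t\le1$,

$$\mathbb P\big(\|\hat\Sigma-\Sigma\|>16Lt\big)\le2\cdot4^pe^{-nt^2}.$$

The range $t\le1$ is all we need, because $\rho$ never exceeds 1.

## 4 Consistency and finite sample error bound

We number the theorems as in Hawke et al. (2024). Let $\gamma$ be the smallest positive value of $1-\lambda_j$, with $\gamma=1$ if every $\lambda_j$ equals 1.

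**Theorem 1.** Suppose that $x$ and $y$ have finite second moments and that (1) holds. As $n_x,n_y\to\infty$, we have $\rho\to0$ almost surely, and $\hat d_{xy}$ is consistent in both of the following senses.

1. For each fixed $\epsilon\in(0,\gamma)$, almost surely $\hat d_{xy}=d_{xy}$ for all sufficiently large $n_x,n_y$.
2. If $\epsilon\to0$ slowly enough that $\rho/\epsilon\to0$ in probability, then $\mathbb P(\hat d_{xy}=d_{xy})\to1$.

The original statement leaves the tolerance implicit, and its proof sends $\epsilon$ to zero after the sample sizes tend to infinity. Part 1 contains that assertion. Some restriction is necessary: if $\gamma<\epsilon<1$, the direction with cosine $1-\gamma$ is eventually missed.

**Theorem 2.** Suppose, in addition, that there are $K_x,K_y\ge1$ such that, for every $v\in\mathbb R^p$,

$$\|\langle x,v\rangle\|_{\psi_2}\le K_x\big(\mathbb E\langle x,v\rangle^2\big)^{1/2},\qquad \|\langle y,v\rangle\|_{\psi_2}\le K_y\big(\mathbb E\langle y,v\rangle^2\big)^{1/2}. \tag{3}$$

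For all $n_x,n_y\ge1$ and $u>0$, the following holds with probability at least $1-2e^{-u}$:

$$\max_{1\le j\le m}|\hat\lambda_j-\lambda_j|\le64\sum_{k\in\{x,y\}}\frac{K_k^2\|\Sigma_k\|}{\Delta_k}\sqrt{\frac{p+u}{n_k}}. \tag{4}$$

Since $\Delta_k\ge\delta_k$ and $d_k\ge1$, the right side of (4) is at most

$$64\sum_{k\in\{x,y\}}\sqrt{d_k}\,\delta_k^{-1}K_k^2\left(\sqrt{\frac{p+u}{n_k}}+\frac{p+u}{n_k}\right)\|\Sigma_k\|=O\big(n_x^{-1/2}+n_y^{-1/2}\big).$$

This is the bound of Hawke et al., with $C=64$ and the same probability.

**Remark 2.** The original paper prints (3) without the square roots. Read literally, that condition forces $x=y=0$, as one sees by scaling $v$ toward zero. Condition (3) is the intended one, since it is the hypothesis of the covariance bound in Vershynin (2018) that the original proof uses.

**Remark 3.** Like the original proofs, ours treat the observations entering $\hat\Sigma_k$ as i.i.d. If mean-zero observations are first centered at their sample means, both theorems still hold, with a larger absolute constant in (4). See appendix A.5.

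## 5 Comparison with earlier proofs

A fair comparison must count the work inside cited theorems, and it must allow the original proof to be improved with other published tools. Table 1 lists the shortest earlier arguments we know for each step.

Table 1: Ingredients of a complete proof

| Step | Earlier arguments | This paper |
|---|---|---|
| Eigenspace error | Sylvester equation, then conversion to a population gap (Davis and Kahan, 1970; Duchi et al., 2022); or trace curvature and Frobenius-norm identities, losing $\sqrt d$ (Vu and Lei, 2013) | Two quadratic forms at two vectors, eqs. (5) and (6) |
| One direction | Centering in $\psi_1$, then tails to moments to the moment generating function (Vershynin, 2018; Zhivotovskiy, 2024) | One Taylor inequality, eq. (7) |
| All directions | Packing bound, net approximation and union bound (Vershynin, 2018); or entropy duality and the PAC-Bayesian lemma (Zhivotovskiy, 2024) | One inclusion of balls, eq. (8) |

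The remaining step, from bases to cosines, is the same perturbation of singular values that Hawke et al. use. Their formula for $d_{xy}$ in terms of principal angles is reproved by a rank calculation in appendix A.3.

## 6 Conclusion and Future Work

Both guarantees for CDE follow from inequality (2). The law of large numbers turns it into consistency, and an average over a ball turns it into the finite-sample bound. Two issues lie outside this argument.

**Effective Rank.** Known covariance bounds replace $p$ by $\mathrm{tr}(\Sigma_k)/\|\Sigma_k\|$ (Koltchinskii and Lounici, 2017; Zhivotovskiy, 2024), and they can be inserted into (2). The volume ratio in lemma 2 does not capture this refinement.

**Choice of Tolerance.** The margin $\gamma$ is unknown in practice. Under (3), the two theorems show that any tolerance with $\epsilon\to0$ and $\epsilon\sqrt{\min(n_x,n_y)}\to\infty$ is consistent. They do not say which tolerance is best at a given sample size.

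## References

- Abid, A., Zhang, M. J., Bagaria, V. K., and Zou, J. (2018). Exploring patterns enriched in a dataset with contrastive principal component analysis. *Nature Communications*, 9:2134.
- Barvinok, A. (2002). Estimating maximum by moments for functions on orbits. *arXiv:math/0201020*.
- Davis, C. and Kahan, W. M. (1970). The rotation of eigenvectors by a perturbation. III. *SIAM Journal on Numerical Analysis*, 7:1–46.
- Duchi, J., Feldman, V., Hu, L., and Talwar, K. (2022). Subspace recovery from heterogeneous data with non-isotropic noise. *arXiv:2210.13497*.
- Hawke, S., Ma, Y., and Li, D. (2024). Contrastive dimension reduction: when and how? *Advances in Neural Information Processing Systems*, 37.
- Hawke, S., Zhang, E., Chen, J., and Li, D. (2025). Contrastive dimension reduction: A systematic review. *arXiv:2510.11847*.
- Koltchinskii, V. and Lounici, K. (2017). Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli*, 23(1):110–133.
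- Li, R.-C. (2026). Approximations of extremal eigenspace and orthonormal polar factor. *arXiv:2601.04479*.
- Rigollet, P. and Hütter, J.-C. (2023). High-dimensional statistics. Lecture notes, *arXiv:2310.19244*.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Vu, V. Q. and Lei, J. (2013). Minimax sparse principal subspace estimation in high dimensions. *Annals of Statistics*, 41(6):2905–2947.
- Yoon, C., Kim, M., Jung, S., and Ahn, J. (2026). Joint estimation of high-dimensional spiked covariance matrices via a partially shared subspace. *arXiv:2607.08123*.
- Yu, Y., Wang, T., and Samworth, R. J. (2015). A useful variant of the Davis–Kahan theorem for statisticians. *Biometrika*, 102(2):315–323.
- Zhivotovskiy, N. (2024). Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle. *Electronic Journal of Probability*, 29. Numbering as in *arXiv:2108.08198*.

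## A Proofs

### A.1 Proof to lemma 1

*Proof.* Start with any orthonormal bases and rotate them by the orthogonal factors in the SVD of $U_A^\top U_B$. Then $U_A^\top U_B=D$ is diagonal with entries in $[0,1]$. Let $c$ be its smallest diagonal entry, let $a,b$ be the corresponding columns of $U_A,U_B$, and put $s=\sqrt{1-c^2}$. Since $(U_A-U_B)^\top(U_A-U_B)=2(I-D)$,

$$\|U_A-U_B\|^2=2(1-c)\le2s^2.$$

Because $D$ is diagonal, $b=ca+r$ with $r\perp V_A$ and $\|r\|=s$. Also $r^\top Aa=0$, since $Aa\in V_A$. Hence

$$a^\top Aa-b^\top Ab=s^2a^\top Aa-r^\top Ar\ge s^2\mu_d(A)-s^2\mu_{d+1}(A)=\Delta s^2. \tag{5}$$

Exchanging the roles of $A$ and $B$ gives $b^\top Bb-a^\top Ba\ge0$. Adding the two inequalities,

$$\Delta s^2\le(a-b)^\top(A-B)(a+b)\le2s\,\|A-B\|, \tag{6}$$

where we used $\|a\pm b\|^2=2\pm2c$. Thus $s\le2\|A-B\|/\Delta$, which proves the first claim.

For (2), choose such bases $U_k,\hat U_k$ for each pair $\Sigma_k,\hat\Sigma_k$. The formula

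$$\sigma_j(W)=\max_{\dim S=j}\ \min_{v\in S,\,\|v\|=1}\|Wv\|$$

shows that $|\sigma_j(W)-\sigma_j(W')|\le\|W-W'\|$. Therefore

$$\rho\le\|\hat U_x^\top\hat U_y-U_x^\top U_y\|\le\|\hat U_x-U_x\|+\|\hat U_y-U_y\|,$$

and (2) follows. $\square$

### A.2 Proof to lemma 2

*Proof.* Put $M=(\hat\Sigma-\Sigma)/L$. Fix $v$ in the unit ball $\mathcal B$, and let $\xi=\langle x,v\rangle^2/L\ge0$. For $|\tau|\le1$, comparing power series gives $e^{\tau\xi}\le1+\tau\xi+\tau^2(e^\xi-1)$. Since $\mathbb Ee^\xi\le2$,

$$\mathbb Ee^{\tau\xi}\le1+\tau\,\mathbb E\xi+\tau^2\le e^{\tau\mathbb E\xi+\tau^2}. \tag{7}$$

Now $n\,v^\top Mv$ is a sum of $n$ independent copies of $\xi-\mathbb E\xi$. Taking $\tau=\pm t$ and using $e^{|h|}\le e^h+e^{-h}$, we get

$$\mathbb Ee^{nt|v^\top Mv|}\le2e^{nt^2}.$$

Next, fix the sample and choose a unit vector $w$ with $|w^\top Mw|=\|M\|$. If $v=(3w+z)/4$ with $z\in\mathcal B$, then

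$$|v^\top Mv|=\tfrac1{16}\big|9w^\top Mw+6w^\top Mz+z^\top Mz\big|\ge\tfrac{9-6-1}{16}\|M\|=\tfrac18\|M\|.$$

These $v$ fill a ball of radius $1/4$ inside $\mathcal B$. So, for every sample,

$$e^{nt\|M\|/8}\le\frac{4^p}{\mathrm{vol}(\mathcal B)}\int_{\mathcal B}e^{nt|v^\top Mv|}\,dv. \tag{8}$$

By Fubini's theorem, the right side has expectation at most $2\cdot4^pe^{nt^2}$. Markov's inequality now gives

$$\mathbb P(\|M\|>16t)\le e^{-2nt^2}\cdot2\cdot4^pe^{nt^2}=2\cdot4^pe^{-nt^2}.\qquad\square$$

### A.3 Proof to theorem 1

*Proof.* The strong law of large numbers, applied to each entry, gives $\hat\Sigma_k\to\Sigma_k$ almost surely. By (2), $\rho\to0$ almost surely.

Put $W=U_x^\top U_y$. By definition, $d_{xy}$ is the rank of $(I-U_yU_y^\top)U_x$, whose Gram matrix is $I_{d_x}-WW^\top$. Together with $\max(d_x-d_y,0)=d_x-m$, this gives

$$d_{xy}=d_x-\#\{j:\lambda_j=1\},\qquad \hat d_{xy}=d_x-\#\{j:\hat\lambda_j\ge1-\epsilon\}.$$

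Each $\lambda_j$ either equals 1 or is at most $1-\gamma$. The two index sets therefore coincide whenever $\rho<\min(\epsilon,\gamma-\epsilon)$. In part 1, this almost surely holds for all large $n_x,n_y$. In part 2, it holds with probability tending to one. $\square$

### A.4 Proof to theorem 2

*Proof.* Put $L_k=K_k^2\|\Sigma_k\|$ and $t_k=\sqrt{2(p+u)/n_k}$. The right side of (4) equals

$$2^{3/2}\sum_{k\in\{x,y\}}\frac{16L_kt_k}{\Delta_k}.$$

If some $t_k>1$, this exceeds $1\ge\rho$, because $L_k\ge\|\Sigma_k\|\ge\Delta_k$. In that case (4) always holds.

Otherwise, (3) shows that lemma 2 applies to group $k$ with $L=L_k$ and $t=t_k$. Since $p\ge2$ and $32<e^4$,

$$\mathbb P\big(\|\hat\Sigma_k-\Sigma_k\|>16L_kt_k\big)\le2(4/e^2)^pe^{-2u}\le e^{-u}.$$

With probability at least $1-2e^{-u}$, neither of these two events occurs, and then (2) gives (4). $\square$

### A.5 Proof to remark 3

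This subsection is not used above.

*Proof.* Suppose that $\mathbb Ex=\mathbb Ey=0$. We treat the foreground and drop its subscript; the background is identical. Centering replaces $\hat\Sigma$ by $\tilde\Sigma=\hat\Sigma-\bar x\bar x^\top$, where $\bar x$ is the sample mean. Inequality (2) is deterministic and applies to $\tilde\Sigma$ as well. Since $\bar x\to0$ almost surely, theorem 1 is unchanged.

For theorem 2, put $L=K^2\|\Sigma\|$ and $x'=(x,\sqrt L)\in\mathbb R^{p+1}$. Given $\|v'\|\le1$, Cauchy–Schwarz gives $\langle x',v'\rangle^2\le\langle x,w\rangle^2+L$ for a unit vector $w$ depending only on $v'$. By Jensen's inequality,

$$\mathbb Ee^{\langle x',v'\rangle^2/(3L)}\le(2e)^{1/3}<2.$$

Let $t=\sqrt{3(p+u)/n}$. As in appendix A.4, we may assume that $t\le1$. By lemma 2, the sample second-moment matrix of $x'$ is within $48Lt$ of its mean, except with probability at most $8(4/e^3)^pe^{-3u}\le e^{-u}$. Both $\hat\Sigma-\Sigma$ and $\sqrt L\,\bar x$ are blocks of that difference, so

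$$\|\tilde\Sigma-\Sigma\|\le\|\hat\Sigma-\Sigma\|+\|\bar x\|^2\le48Lt+48^2Lt^2\le48\cdot49\,Lt.$$

Inserting this bound for both groups into (2) gives (4) with a larger absolute constant. $\square$
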